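# FUNCTION VALUES VERSUS JACOBIANS ON THE NEWTON PATH UNDER AN AFFINE INVARIANT FROBENIUS–LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to solve $F(x)=0$ in $R^n$ when the Newton path from $x^0$ exists and, within distance $1/q$ of it, the Jacobian satisfies $\|J(y)^{-1}J(z)-I\|\le q\|y-z\|$ in the Frobenius norm and $\|J(y)^{-1}F(x^0)\|\le\beta$. Let $q$ and $\beta$ be known and let $h=q\beta\ge1$. In exact arithmetic, an inexact Newton method with nested preconditioners reaches the region of quadratic convergence using at most $m\ge1$ Jacobians and $O(h+\min\{h^2/m,\,h\sqrt n\})$ values of $F$. The constant is absolute, so no condition number enters. For large $h$ and $n\ge C\log h$, this bound is optimal up to a constant among deterministic methods that use values of $F$, Jacobian-vector products and $m$ Jacobians. Among randomized methods it is optimal up to a factor $O(\log^3h)$.

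*AMS Mathematics Subject Classification (2020):* 65H10, 65F10, 65Y20

*Key words and phrases:* Nonlinear system; Inexact Newton methods; Affine invariance; Preconditioning; Lower complexity bounds

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and suppose that a solution of

$$F(x)=0\tag{1.1}$$

is sought from a point $x^0$ which may be far from it. An inexact Newton method [4] solves the Newton equation only up to a small residual. Lužanin [16] measures that residual after multiplication by a fixed nonsingular matrix $A$,

$$\|A(J(x^k)s^k+F(x^k))\|\le\eta_k\|AF(x^k)\|,\qquad x^{k+1}=x^k+t_ks^k,\tag{1.2}$$

and proves global convergence for parameters $t_k,\eta_k$ chosen without backtracking. The main hypothesis is that

$$\|J(y)^{-1}J(z)-I\|\le q\|y-z\|,\tag{1.3}$$

with the Frobenius norm on the left, for all pairs of points of a level set. The parameters depend on the condition number of $AJ$ and on $h=q\beta$, where $\beta$ bounds the speed of the Newton path. The paper ends by proposing that concrete methods be obtained by estimating the inverse Jacobian.

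This theory, like that of [9], does not count the work of finding $s^k$, which is usually the main expense. Typically $A$ is the inverse of an old Jacobian, $s^k$ is assembled from differences of $F$ [2], and one has to decide when to renew $A$. We therefore ask how many values of $F$ are needed under (1.3) if only $m$ Jacobians may be computed.

We assume (1.3) on a tube of radius $1/q$ around the Newton path, take $q$ and $\beta$ as known, and count evaluations only. For large $h$ and $n\ge C\log h$, the answer for deterministic methods is, up to absolute constants,

$$\Phi=h+\min\{h^2/m,\ h\sqrt n\}.\tag{1.4}$$

Randomization saves at most a factor $O(\log^3h)$. Products with the transposed Jacobian are not part of the model. In particular, one Jacobian and $O(h^2)$ function values suffice whatever the dimension and the conditioning, and the exponent 2 cannot be lowered even by randomization.

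Secant updates [3, 17] are the classical way of saving Jacobians. Their global convergence was studied by Griewank [10]. Explicit rates are known locally [15] and, for monotone equations, globally [13]. The Frobenius norm potential of [3] suggests the exponent 2 for well-conditioned problems, but it brings in condition numbers. Moret's estimate for GMRES [18] avoids them. Applied separately to each of the $O(h)$ Newton equations, however, it gives $O(h^3)$ products. For minimization, related trade-offs between Hessians and gradients appear in [8, 25], and a saving of $\sqrt n$ by partial updating goes back to Karmarkar [14].

The closest lower bounds known to us are the following. Yudin and Gasnikov [24] show that Gauss–Newton-type methods need a number of linearizations linear in the analogue of $h$. They do not count function values. Dereziński, Epperly and Meyer [5] show that a randomized transpose-free method needs $n/2$ products to solve a random orthogonal linear system. That result does not apply directly here, because our methods may also multiply by every matrix on a path joining the hard matrix to the identity.

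We borrow several ideas. The outer iteration is standard path following [6] with Ypma's affine invariant accuracy test [23]. The inner iteration combines subspace recycling [21] with inner-outer iterations [22], and one of its volume estimates resembles that of [7]. The lower bounds use resisting oracles [20], the cyclic shift example [19], hidden paths [11], and the gradual exposure of a random matrix as in [5]. The main new ingredients are Theorem 1, which removes the condition number, and Theorem 3, which deals with randomization.

Section 2 contains the method, the lower bounds and the main theorem. Section 3 discusses consequences and limitations.

## 2. The cost of following the Newton path

**Preliminaries.** As in [16], $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix. The spectral norm is $\|\cdot\|_2$, and $\pi_V$ is the orthogonal projector onto $V$. The letters $C,c$ denote positive absolute constants which may change from line to line.

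For given $x^0$ and $q,\beta>0$ we assume:

**A1:** There is a continuous $p:[0,1]\to R^n$ with $p(0)=x^0$ and $F(p(t))=(1-t)F(x^0)$. We put $x^*=p(1)$ and denote by $T$ the set of points within distance $1/q$ of this path.

**A2:** For $y\in T$, $J(y)$ is nonsingular and $\|J(y)^{-1}F(x^0)\|\le\beta$.

**A3:** Inequality (1.3) holds for all $y,z\in T$.

The inverse function theorem gives $\|p'\|\le\beta$. Integrating (1.3) along a segment $[x,y]\subset T$ gives

$$\|J(x)^{-1}(F(y)-F(x))-(y-x)\|\le\tfrac q2\|y-x\|^2.\tag{2.1}$$

**Definition 1.** *A **call** returns one of $F(x)$, $J(x)z$, $J(x)$, for any chosen $x,z\in R^n$. A **method** knows $x^0,q,\beta$, chooses its calls adaptively, and computes exactly at no charge. It **succeeds** if its output $x$ satisfies $q\|x-x^*\|\le1/8$.*

*We denote by $N_{\rm det}$ the least $N$ such that some deterministic method with at most $N$ calls, at most $m$ of them for Jacobians, succeeds for every $F$ satisfying A1–A3. The number $N_{\rm ran}$ is defined likewise for randomized methods that succeed with probability at least $1/2$ for every such $F$.*

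By (2.1), Newton's method converges quadratically from a successful output. Rescaling $x$ shows that both numbers depend only on $n$, $m$ and $h=q\beta$. We write

$$\mu=\min\{h/m,\sqrt n\},\qquad\text{so that}\quad\Phi=h(1+\mu).$$

The following facts are standard.

**Lemma 1.** [12, 1]

*(a) Let $V,W$ be subspaces of equal dimension in a Euclidean space. If ${\rm dist}(w,V)\le\|w\|/4$ for all $w\in W$, then ${\rm dist}(v,W)\le\|v\|/4$ for all $v\in V$.*

*(b) The volume spanned by $M\xi_1,\dots,M\xi_f$ is at most $\prod_{i\le f}\sigma_i(M)\|\xi_i\|$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. The sum $\sigma_1+\dots+\sigma_f$ is a matrix norm.*

*(c) If $w$ is a uniformly distributed unit vector of a $\nu$-dimensional subspace and $v$ is fixed, then $|(v,w)|>\|v\|/2$ has probability at most $2e^{-\nu/8}$.*

**Lemma 2.** *Let $X=\sum_tX_t\in R^r$ be a finite sum in which $X_t$, given the past, is centered normal with covariance $\Sigma_t$. Suppose that always $\sum_t\Sigma_t\preceq I/\nu$. Then $\|X\|>\eta$ has probability at most $2^{r/2}e^{-\nu\eta^2/4}$.*

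*Proof.* For fixed $u$, the variable $\exp\big((u,X)-\frac12\sum_t(u,\Sigma_tu)\big)$ has mean one. Hence $\mathbb Ee^{(u,X)}\le e^{\|u\|^2/(2\nu)}$. Averaging over $u\sim N(0,\frac\nu2I)$ gives $\mathbb Ee^{\nu\|X\|^2/4}\le2^{r/2}$, and Markov's inequality applies. □

**2.1 Upper bound theorems.** The outer iteration makes one inexact Newton step towards each of $O(h)$ points of the path.

**Algorithm 1:** Let $\Lambda=\lceil8h\rceil$. For $k=0,\dots,\Lambda-1$:

*Step 1:* Put $r^k=F(x^k)-(1-\frac{k+1}\Lambda)F(x^0)$ and find $s^k$ such that

$$\|s^k+J(x^k)^{-1}r^k\|\le\tfrac14\|J(x^k)^{-1}r^k\|.\tag{2.2}$$

*Step 2:* Put $x^{k+1}=x^k+s^k$.

**Lemma 3.** *Under A1–A3, $q\|x^k-p(k/\Lambda)\|\le1/8$ for all $k$. Consequently $x^\Lambda$ is a successful output, and $q\|x^k-x^l\|\le\frac38|k-l|$.*

*Proof.* Assume the bound for $k$, and let $y=p((k+1)/\Lambda)$ and $s=-J(x^k)^{-1}r^k$. Then $q\|y-x^k\|\le1/4$. By (2.1), $q\|x^k+s-y\|\le1/32$, and so $q\|s\|\le9/32$. Therefore $q\|x^{k+1}-y\|\le1/32+9/128<1/8$. The last assertion follows from the triangle inequality. □

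We now consider the linear problem behind (2.2). Let $L=2^e$ with an integer $e\ge1$, and put

$$d=\lceil\sqrt e\,\rceil,\qquad L_j=2^{\max\{e-j^2,\,0\}}\quad(0\le j\le d).$$

Thus $L=L_0>L_1>\dots>L_d=1$. Divide the times $0,\dots,L-1$ into consecutive intervals of length $L_j$, called the *nodes of level $j$*. Each node carries a nonsingular matrix, accessible only through products with vectors. The single node of level 0, the *root*, carries $I$. At each time one node of every level is active. We denote the matrices of the active nodes by $P_0=I,P_1,\dots,P_d$ and assume

$$\|P_i^{-1}P_j-I\|\le L_i,\qquad\|P_j^{-1}P_i-I\|\le L_i\qquad(i<j).\tag{2.3}$$

The active node of level $j\ge1$ stores a subspace $Z_j$, which is $\{0\}$ when the node starts. It also stores the products of $P_j$ with an orthonormal basis of $Z_j$. Adding a vector to $Z_j$ costs at most one product. We put $Z_0=R^n$ and define

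$$|r|_j^2=\min\Big\{\sum_{i\le j}L_i^2\|z_i\|^2:\ r=\sum_{i\le j}P_iz_i,\ z_i\in Z_i\Big\},\qquad\delta_j(r)=\min_{z\in Z_j}|r-P_jz|_{j-1}.$$

Let $y_j(r)$ attain the second minimum. For $j=0$ put $\delta_0=0$ and $y_0(r)=r$.

Each $|\cdot|_j$ is a Euclidean norm and each $\delta_j^2$ is a quadratic form. Both are computable from the stored data, and neither increases when the subspaces grow. Since $|\cdot|_j\le|\cdot|_{j-1}$,

$$|r-P_jy_j(r)|_j\le\delta_j(r)\le L\|r\|.\tag{2.4}$$

In the next algorithm $\theta=1/40$, and distances are measured in the current norm $|\cdot|_{j-1}$.

**Algorithm 2:** ${\rm Reduce}_j(r)$, for $j\ge1$.

*Step 1:* Put $w=r-P_jy_j(r)$.

*Step 2:* While $\delta_{j-1}(w)>\theta|w|_{j-1}$, run ${\rm Reduce}_{j-1}(w)$. Then add $y_{j-1}(w)$ to $Z_j$.

*Step 3:* While some $v\in P_jZ_j$ has ${\rm dist}(v,P_{j-1}Z_j)>\frac14|v|_{j-1}$, choose such a $v$. If $\delta_{j-1}(v)>\theta|v|_{j-1}$, run ${\rm Reduce}_{j-1}(v)$. Otherwise add $y_{j-1}(v)$ to $Z_j$.

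We always have $Z_j\subset Z_{j-1}$, so the test in Step 3 needs no new product.

**Lemma 4.** *Under (2.3), ${\rm Reduce}_j(r)$ terminates and at least halves $\delta_j(r)$. Let $\ell=L_{j-1}$. If a node of level $j$ runs Algorithm 2 a total of $a$ times, then it forms at most $a+1300j\ell^2$ products with $P_j$ and starts at most $Cj^2(a+j\ell^2)$ runs of ${\rm Reduce}_{j-1}$.*

*Proof.* We use induction on $j$. For $j=1$ there are no recursive runs. Both counts will be proved for every finite initial part of the node's work, and this implies termination.

For $\xi=(\xi_0,\dots,\xi_{j-1})\in(R^n)^j$ put

$$\mathcal P\xi=\sum_{i<j}\frac\ell{L_i}P_i\xi_i,\qquad\Sigma\xi=\sum_{i<j}\frac\ell{L_i}\xi_i,\qquad|r|_\circ=\ell\min\{\|\xi\|:\mathcal P\xi=r\}.$$

The norm $|\cdot|_\circ$ is fixed while the node is active, and $|r|_\circ\le|r|_{j-1}$. From $\sum_{i<j}(\ell/L_i)^2\le4/3$ and (2.3) we get

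$$\|\Sigma\|_2\le2,\qquad\|\mathcal P-\Sigma\|\le2L,\qquad\|P^{-1}\mathcal P-\Sigma\|\le\ell\sqrt j\quad\text{for }P\in\{P_{j-1},P_j\}.\tag{2.5}$$

*Estimate for the products.* Suppose Step 3 adds $f$ vectors in all. Consider one addition, scaled so that $|v|_{j-1}=\ell$, and write $v=P_jz$ and $y=y_{j-1}(v)$. By (2.4), $|v-P_{j-1}y|_{j-1}\le\theta\ell$. Hence for every $z'\in Z_j$,

$$\ell/4<|v-P_{j-1}z'|_{j-1}\le\theta\ell+\ell\|y-z'\|.$$

So $y-z$ has Euclidean distance greater than $1/4-\theta$ from $Z_j$ before the addition, and it lies in $Z_j$ afterwards. The $f$ vectors $y-z$ therefore span a volume of at least $(1/4-\theta)^f$.

On the other hand, $v=\mathcal P\xi$ and $v-P_{j-1}y=\theta\mathcal P\xi'$ with $\|\xi\|,\|\xi'\|\le1$. Thus

$$y-z=M\binom\xi{\xi'},\qquad M=\big[(P_{j-1}^{-1}P_j-I)P_j^{-1}\mathcal P,\ \ -\theta P_{j-1}^{-1}\mathcal P\big].$$

The trace norm of a product is at most the product of the Frobenius norms. So if $f\ge j\ell^2$, then (2.3) and (2.5) give

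$$\sum_{i\le f}\sigma_i(M)\le2\ell\sqrt f+\ell^2\sqrt j+\theta\big(2f+\ell\sqrt{jf}\big)\le3\ell\sqrt f+3\theta f.$$

Lemma 1(b) and the arithmetic-geometric mean inequality yield $1/4-\theta\le3\sqrt2\,(\ell/\sqrt f+\theta)$, and hence $f\le1300\ell^2$. In every case $f\le1300j\ell^2$. Step 2 adds at most $a$ further vectors.

*Estimate for the recursive runs.* All their arguments lie in the space $\mathcal R$ spanned by the vectors $w$ of Step 1 and the final $P_jZ_j$. Its dimension is at most $D=2a+1300j\ell^2$. On $\mathcal R$ consider the quadratic form

$$\varphi(r)=|r|_\circ^2+\theta^{-2}\delta_{j-1}(r)^2$$

and its determinant in a $|\cdot|_\circ$-orthonormal basis $(r_i)$. The form never increases, and its determinant is at least 1.

When a recursive run starts, the second term of $\varphi$ exceeds the first at the argument of that run. The run divides the second term by at least 4. So it multiplies this value of $\varphi$, and therefore also $\det\varphi$, by at most $5/8$.

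We have $r_i=\mathcal P\xi^i/\ell$ with orthonormal vectors $\xi^i$. By (2.5), $\sum_i\|r_i\|^2\le8(D+L^2)/\ell^2$. Now (2.4), the arithmetic-geometric mean inequality and $D\ge\ell^2$ give, at all times,

$$\det\varphi\le\big(1+16\theta^{-2}(L/\ell)^4\big)^D.$$

Since $L/\ell=2^{(j-1)^2}$, there are at most $Cj^2D$ recursive runs.

*The halving.* Let $\rho$ be the initial value of $\delta_j(r)$. Then $|w|_{j-1}\le\rho$ throughout the run, and ${\rm dist}(w,P_{j-1}Z_j)\le\theta\rho$ from the end of Step 2 on. When Step 3 ends, apply Lemma 1(a) to the projection of $w$ onto $P_{j-1}Z_j$. This gives $\delta_j(r)={\rm dist}(w,P_jZ_j)\le\theta\rho+\rho/4\le\rho/2$. □

**Theorem 1.** *Assume (2.3), and let a vector $b$ be presented at each of the $L$ times. With $CL^2$ products in total, one can return at each time a vector $z$ with $\|z-P_d^{-1}b\|\le\frac1{16}\|P_d^{-1}b\|$.*

*Proof.* Initially $\delta_d(b)\le L(L+1)\|P_d^{-1}b\|$. By (2.3) and the Cauchy–Schwarz inequality, we always have $\|y_d(b)-P_d^{-1}b\|\le2\sqrt d\,\delta_d(b)$. It therefore suffices to run ${\rm Reduce}_d(b)$ at most $Cd^2$ times and to return $y_d(b)$.

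Let $u_j$ be the total number of runs of ${\rm Reduce}_j$, and put

$$v_j=j(L/L_j)L_{j-1}^2\le j\,2^{\,j^2-2(j-1)^2}L^2.$$

Summing Lemma 4 over the nodes shows that there are at most $C\sum_j(u_j+v_j)$ products, and that $u_{j-1}\le Cj^2(u_j+v_j)$. Also $u_d\le Cd^2L$. With $\Gamma_j=C^j(j!)^2$ we obtain

$$\sum_{j=1}^d(u_j+v_j)\le\sum_{j=1}^dj\Gamma_jv_j+d\Gamma_du_d.$$

Since $\log\Gamma_j=O(j\log(j+1))$, the first term on the right is at most $CL^2$. For the same reason $d^3\Gamma_d\le C2^{(d-1)^2}\le CL$, which bounds the second term. □

**Theorem 2.** *Assume A1–A3, $h\ge1$ and $m\ge1$. Algorithm 1 can be carried out with at most $C\Phi$ calls, of which at most $m$ are for Jacobians and the rest are for values of $F$.*

*Proof.* Split the steps into blocks of length $L$, the last one possibly shorter, and use the above nodes in each block. A node that starts at step $k$ replaces the product of $J(x^k)$ with a unit basis vector $v$ by

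$$\frac{F(x^k+\sigma v)-F(x^k)}\sigma,\qquad\sigma=\frac1{4q\sqrt n}.$$

By (2.1) this equals $J(x^k)(v+\epsilon_v)$ with $\|\epsilon_v\|\le1/(8\sqrt n)$. The basis is orthonormal, so the differences formed up to any moment are exact products with

$$\tilde J=J(x^k)(I+E),\qquad E=\sum_v\epsilon_vv^T,\qquad\|E\|\le1/8.$$

At the root we obtain the whole matrix $\tilde J$, either from one Jacobian call or from $n$ differences. Let $A$ be its inverse. Give each node the matrix $A\tilde J$, and at step $k$ take $b=-Ar^k$.

The starting steps of active nodes of levels $i<j$ differ by less than $L_i$. By A3 and Lemma 3, applied to the steps already made, both norms in (2.3) are at most

$$\tfrac87\big(\tfrac98\cdot\tfrac38L_i+\tfrac14\big)\le L_i.$$

Every initial part of the computation is thus an exact run on matrices satisfying (2.3), and Theorem 1 applies. Its answer approximates $-(I+E)^{-1}J(x^k)^{-1}r^k$ with relative error $1/16$. Hence it approximates $-J(x^k)^{-1}r^k$ with relative error at most $\frac17+\frac1{16}\cdot\frac87<\frac14$. This is (2.2), and the induction on $k$ continues.

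If $h/m\le\sqrt n$, let $L$ be the least power of two not below $\max\{2,\Lambda/m\}$ and use Jacobians at the roots. There are then at most $m$ blocks. Otherwise let $L$ be the least power of two not below $\max\{2,\sqrt n\}$ and use differences at the roots. In both cases $L\le2\Lambda$ and a block costs $CL^2$ calls. The total is at most $C\Lambda L\le C\Phi$. □

**2.2 Lower bound theorems.** We begin with a linear problem which is hard for randomized methods. Let $\nu$ be even. A *Gaussian vector* will mean one with law $N(0,I/\nu)$ in $R^\nu$. A *random complex structure* is a matrix $\Omega=O\Omega_0O^T$, where $\Omega_0$ is a fixed skew-symmetric orthogonal matrix and $O$ is uniformly distributed on the orthogonal group. Thus $\Omega^2=-I$.

Such a matrix can be *exposed* gradually. Suppose it is known on an invariant subspace $E$. By orthogonal invariance, its restriction to $E^\perp$ is conditionally again a random complex structure. To expose $\Omega$ on a vector $x$, draw a new Gaussian vector $g$. If $x\in E$, do nothing. Otherwise let $a$ be the normalized component of $x$ orthogonal to $E$, and let $\hat g$ be the normalized component of $g$ orthogonal to $E$ and $a$. Set $\Omega a=\hat g$ and $\Omega\hat g=-a$. The known subspace becomes $E+{\rm span}(x,g)$.

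Let $\Omega_1,\Omega_2,\dots$ be independent random complex structures, and put $W_0=I$ and $W_j=\Omega_j\cdots\Omega_1$. A *query of depth $j$* submits a vector $z$ and receives $W_0z,\dots,W_jz$.

**Theorem 3.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property for all sufficiently large even $\nu$. Let $d=2\lceil\log_2\nu\rceil$ and $k\le c_0\nu/d$, and let $b$ be a uniformly distributed unit vector independent of the $\Omega_j$. Suppose a randomized procedure knows $b$ and makes $k$ adaptive queries $z_t$ of depth $d$. Then, with probability at least $1-e^{-c_0\nu}$,*

$$|(z_t,W_d^Tb)|\le\tfrac12\|z_t\|\quad\text{for all }t.$$

*Proof.* We prove a stronger statement by induction on the depth.

An *experiment of depth $j$ and delay $\tau$* involves $\Omega_1,\dots,\Omega_j$, a Gaussian *target* $w$ and an auxiliary random variable $\zeta$, all independent. It has fixed integers $0\le t_0\le t_*\le k$ with $t_*-t_0\le\tau$, and it does two things.

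- It makes $t_*$ queries of depth $j$. Each is a function of $\zeta$ and the earlier answers. The queries with $t>t_0$ may also depend on $w$.
- It names a subspace $Y$ with $\dim Y\le(d-j)k$, as a function of $\zeta$ and the first $t_0$ answers.

Its *score* is $\|\pi_{Y+W_jZ}w\|$, where $Z$ is the span of the queries.

Fix $\eta=1/200$, and call an event *negligible* if its probability is at most $C\nu e^{-c\nu}$. All spans formed below have dimension at most $4dk\le4c_0\nu$. If $c_0$ is small, Lemma 2 and the concentration of the $\chi^2$ distribution show the following, outside a negligible event. The norm of a Gaussian vector is within any prescribed constant of 1, and its projection onto an independent subspace of such dimension is shorter than any prescribed constant.

Let $\omega=C\nu e^{-c\nu}$ bound the total probability of the negligible events in one induction step. Let $H(j,\tau,\epsilon)$ be the statement that every experiment of depth $j$ and delay $\tau$ has score at most $\epsilon$, except with probability $(2^{j+1}-1)\omega$. The statement $H(0,0,1/20)$ holds, because in that case $Y+Z$ is independent of $w$. We shall show that for $j<d$,

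$$H(j,\tau,\epsilon)\ \Rightarrow\ H(j+1,\,2\tau+1,\,3\epsilon+5\eta),\tag{2.6}$$

$$H(j,\tau,\epsilon)\ \Rightarrow\ H(j+1,\,\tau,\,(\epsilon+2\eta)^2+\eta).\tag{2.7}$$

The first implication doubles the delay, and the second restores the accuracy. Applied in turn, they take $\epsilon=1/20$ to $0.175$ and then below $1/20$. Hence $H(d,2^{d/2}-1,1/20)$ holds, and $2^{d/2}-1\ge k$. Now take $t_0=0$, $Y=\{0\}$ and $b=w/\|w\|$. Since $2^{d+1}\le8\nu^2$, the theorem follows.

Assume $H(j,\tau,\epsilon)$ and consider an experiment of depth $j+1$. Write $\Omega=\Omega_{j+1}$ and $x_t=W_jz_t$. For $t\ge t_0$ put

$$V_t=Y+{\rm span}(x_1,\dots,x_t),\qquad E_t=V_t+\Omega V_t.$$

Let $\Pi$ be the projector onto $\Omega Y+W_jZ$. This subspace equals $\Omega(Y+W_{j+1}Z)$ and lies in the $\Omega$-invariant space $E_{t_*}$. Therefore

$$\text{score}=\|\Pi\,\Omega\,\pi_{E_{t_*}}w\|.\tag{2.8}$$

We need three estimates. Each holds outside negligible events and, for the first and third, one exceptional event of $H(j,\tau,\epsilon)$. They are proved with different ways of generating $\Omega$. This is legitimate because all these ways give the same joint law.

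*Estimate I.* For $t_1=\min\{t_*,t_0+\tau\}$,

$$\|\pi_{E_{t_1}}w\|\le\epsilon+\eta.\tag{2.9}$$

Expose $\Omega$ on $x_1,\dots,x_{t_1}$ with Gaussian vectors $g_1,\dots,g_{t_1}$, and only then on a basis of $Y$. Include the $g_t$ in the auxiliary variable. The first $t_1$ queries then form an experiment of depth $j$ and delay $\tau$, with subspace $Y'=Y+{\rm span}(g_1,\dots,g_{t_1})$. Hence $\|\pi_Vw\|\le\epsilon$ for $V=Y'+{\rm span}(x_1,\dots,x_{t_1})$.

The space $E_{t_1}$ lies in the sum of $V$ and the span of $dk$ further independent Gaussian vectors. Given $V$ and $w$, the projection of this span onto $V^\perp$ is a uniformly distributed subspace of dimension $dk$. The projection of $w$ onto it has norm at most $\eta$, and (2.9) follows.

*Estimate II.* From now on, expose $\Omega$ first on $x_1,\dots,x_{t_0}$, then on a basis of $Y$, and then on $x_{t_0+1},\dots,x_{t_*}$. For $t>t_0$, let $g_t,a_t,\hat g_t$ be the vectors used for $x_t$, and put $\alpha_t=(w,a_t)$. If nothing new is exposed at time $t$, put $\alpha_t=0$ and omit $t$ from the sums. For fixed $t'\in[t_0,t_*]$ we have $\sum_{t_0<t\le t'}\alpha_t^2\le\|\pi_{E_{t'}}w\|^2$. We claim that

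$$\Big\|\Omega\pi_{E_{t'}}w-\sum_{t_0<t\le t'}\alpha_tg_t\Big\|\le\eta.\tag{2.10}$$

Write $g_t=\gamma_t\hat g_t+\pi_tg_t$, where $\pi_t$ projects onto $E_{t-1}+{\rm span}(a_t)$. The vector in (2.10) equals

$$\Omega\pi_{E_{t_0}}w+\sum\alpha_t(1-\gamma_t)\hat g_t-\sum\alpha_t\pi_tg_t-\sum(w,\hat g_t)a_t.$$

Each of the four terms has norm at most $\eta/4$ outside a negligible event.

- For the first, $E_{t_0}$ is independent of $w$.
- The second has norm at most $\|w\|\max_t|1-\gamma_t|$, because the $\hat g_t$ are orthonormal.
- For the third, divide by $\|w\|$ and take coordinates in the orthonormal basis built during the exposure. Lemma 2 applies, since $\sum\alpha_t^2\le\|w\|^2$.
- For the fourth, $(w,\hat g_t)=((I-\pi_t)w,g_t)/\gamma_t$. Lemma 2 applies to the vector with entries $((I-\pi_t)w,g_t)/\|w\|$.

*Estimate III.* Fix $\rho>0$ and $t'\in[t_0,t_*]$ with $t_*-t'\le\tau$. Let $\mathcal I=\{t:t>t_0,\ t'\le t\le t_*\}$. We claim that

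$$\sum_{\mathcal I}\alpha_t^2<\rho^2\quad\Rightarrow\quad\Big\|\Pi\sum_{\mathcal I}\alpha_tg_t\Big\|\le\rho(\epsilon+\eta).\tag{2.11}$$

We generate the $g_t$, $t\in\mathcal I$, from independent Gaussian vectors $\xi$ and $g_t'$. Keep a number $\lambda$ and a vector $r$, initially $\rho$ and $\xi$. At time $t\in\mathcal I$, the number $\alpha_t$ is determined before $g_t$ is drawn. If $|\alpha_t|\ge\lambda$, put $g_t=g_t'$. Otherwise put

$$\lambda_+=\sqrt{\lambda^2-\alpha_t^2},\qquad g_t=\frac{\alpha_tr+\lambda_+g_t'}\lambda,\qquad r_+=\frac{\lambda_+r-\alpha_tg_t'}\lambda,$$

and replace $(\lambda,r)$ by $(\lambda_+,r_+)$.

This is an orthogonal transformation of the pair $(r,g_t')$. By induction, $g_t$ and the new $r$ are independent Gaussian vectors, independent of $\zeta,w,\Omega_1,\dots,\Omega_j$ and of the Gaussian vectors used in earlier exposures. So the law of the experiment is unchanged, and the final $r$ is independent of $\Pi$. Hence $\|\Pi r\|\le\eta$.

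The queries up to and including time $t'$ do not depend on $\xi$. Nor does $\Omega Y$, which is determined at time $t_0$. Include $w$, the $g_t'$ and the Gaussian vectors of all exposures outside $\mathcal I$ in the auxiliary variable. We obtain an experiment of depth $j$ and delay $\tau$, with target $\xi$, subspace $\Omega Y$, and $t'$ in the role of $t_0$. Hence $\|\Pi\xi\|\le\epsilon$.

Under the hypothesis of (2.11), the identities $\lambda r=\alpha_tg_t+\lambda_+r_+$ telescope. They give $\sum_{\mathcal I}\alpha_tg_t=\rho\xi-\lambda r$ with the final $\lambda\le\rho$ and $r$. This proves (2.11).

*Conclusion.* Suppose the delay is $\tau$. By (2.9), we may use (2.11) with $t'=t_0$ and $\rho=\epsilon+2\eta$. Together with (2.8) and (2.10), this gives (2.7).

Suppose the delay is $2\tau+1$. If $t_1=t_*$, then (2.8) and (2.9) suffice. Otherwise split $\sum\alpha_tg_t$ after $t_1$. The first part has norm at most $\epsilon+2\eta$, by (2.9) and (2.10). To the second part apply (2.11) with $t'=t_1+1$ and $\rho=2>\|w\|$. By (2.8) and (2.10), the score is at most $(\epsilon+2\eta)+2(\epsilon+\eta)+\eta$. This gives (2.6).

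In each case $H(j,\tau,\epsilon)$ is used at most twice, so the exceptional probability is at most $2(2^{j+1}-1)\omega+\omega=(2^{j+2}-1)\omega$. □

We next place many linear problems along one Newton path, so that a Jacobian call helps with only one of them. Fix a smooth nondecreasing function $\psi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. A *twist of length $\rho>1$* is a smooth curve $U(r)$, $r\ge0$, of orthogonal matrices of order $n-1$ with the following properties: it is constant on $[0,1]$, it equals $I$ on $[\rho,\infty)$, and $\|U'\|,\|U''\|$ are bounded by a fixed absolute constant.

Take twists $U_1,\dots,U_S$ of length $\rho$ and unit vectors $b_1,\dots,b_S$. We call $(U_j,b_j)$ the $j$-th *stage*. Put

$$w_j=U_j(0)^Tb_j,\qquad\gamma_j=w_1+\dots+w_j,\qquad\gamma_0=0,\qquad u_j=(2j-1)\rho.$$

For $(u,v)\in R\times R^{n-1}$ define

$$U(u)=\prod_jU_j(|u-u_j|),\qquad\gamma(u)=\sum_j\psi(u-u_j)w_j,\qquad G(u,v)=U(u)(v-\gamma(u)).$$

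At most one factor of the product differs from $I$. With a fixed unit vector $\bar v$ and $\chi=\psi(4\|G\|-1)$, let

$$F(u,v)=\big(u-2S\rho,\ (1-\chi)G+\chi\bar v\big),\qquad x^0=0.\tag{2.12}$$

**Lemma 5.** *(a) The map (2.12) satisfies A1–A3 with an absolute constant $q\ge1$ and $q\beta\le C_1S\rho$, where $C_1$ is absolute. Moreover $x^*=(2S\rho,\gamma_S)$.*

*(b) Suppose that*

$$|(v-\gamma_{i-1},w_i)|\le\tfrac12\|v-\gamma_{i-1}\|\quad\text{for }i=j,\dots,S.\tag{2.13}$$

*Then $\|(u,v)-x^*\|\ge3/4$ for every $u$. If $u\ge u_j+1$, the second component of $F$ equals $\bar v$ near $(u,v)$.*

*(c) If $u<u_j+1$, then $F(u,v)$ and $J(u,v)(\dot u,\dot v)$ are determined by the stages before $j$, by $b_j$, and by the curves $r\mapsto U_j(r)z$ for $z=v-\gamma_{j-1}$ and $z=\dot v$.*

*Proof.* (a) The Newton path is $(u,\gamma(u))$, $0\le u\le2S\rho$. The region $\|v-\gamma(u)\|\le1/4$ contains a tube of fixed radius around it. In this region $\chi=0$ and

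$$J=\begin{pmatrix}1&0\\g&U\end{pmatrix},\qquad g=U'(v-\gamma)-U\gamma'.$$

Hence $\|J^{-1}\|_2\le C$ and $\|J(y)-J(z)\|\le C\|y-z\|$ there. Finally, $\|F(x^0)\|=2S\rho$.

(b) If $\|w\|=1$, $|(y,w)|\le\|y\|/2$ and $t\ge0$, then $\|y-tw\|^2\ge\frac34\max\{\|y\|^2,t^2\}$. This gives first $\|v-\gamma_i\|\ge\sqrt3/2$ for $i\ge j$. It then gives $\|G\|=\|v-\gamma(u)\|\ge3/4$ for $u\ge u_j+1$.

(c) For $u\le u_j-\rho$, only earlier stages are involved. For $u_j-\rho\le u<u_j+1$,

$$G=U_j(|u-u_j|)(v-\gamma_{j-1})-\psi(u-u_j)b_j,$$

and $F$ is a fixed smooth function of $u$ and $G$. □

**Theorem 4.** *Let a method make at most $N$ calls, at most $m$ of them for Jacobians. Then*

$$N\ge\max\{S,\ (S-m)K\}\tag{2.14}$$

*in each of the following cases.*

*(i) The method is deterministic and succeeds on all maps (2.12) with $S$ stages and $\rho=\sqrt k$. Here $k\ge2$ is a power of two, $K=k-1$, $n\ge6k$ and $2(N+1)<e^{n/16}$.*

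*(ii) The method succeeds with probability at least $1/2$ on each map (2.12) with $S$ stages and $\rho=1+d\sqrt\nu$. Here $\nu<n$ and $d$ are as in Theorem 3, $K=\lfloor c_0\nu/(2d)\rfloor\ge1$ and $6S(N+1)<e^{c_0\nu}$.*

*Proof.* Treat the output as one more call. We charge each call to the *current stage* $j$, initially $j=1$. The *charged vectors* are $v-\gamma_{j-1}$ and, for a product, $\dot v$. A stage is *closed* by its $K$-th call or by a Jacobian call, whichever comes first. The next stage then becomes current.

If (2.14) fails, the first $N$ calls close fewer than $S$ stages. So every call, including the output, is charged to some stage.

A call charged to stage $j$ is answered as follows. If $u\ge u_j+1$, we answer as though the second component of $F$ were constantly $\bar v$. Otherwise we answer truthfully, using Lemma 5(c) or, for a closing call, the complete data of the stages up to $j$. By Lemma 5(b), if (2.13) holds for every call, then all answers are true and the method fails. It remains to secure (2.13).

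*Case (i).* We first construct a twist on $R^k$, with standard basis $e_1,\dots,e_k$. Let $R_i(\vartheta)$ rotate by the angle $\vartheta$ each plane ${\rm span}(e_a,e_{a+2^i})$ with $a$ an odd multiple of $2^i$. Put $Q_0=I$ and $Q_{i+1}=Q_iR_i(\pi/2)$ for $2^i<k$. By induction,

$$Q_ie_a=\pm e_{a+1}\ \text{ if }2^i\nmid a,\qquad Q_ie_a=\pm e_{a+1-2^i}\ \text{ if }2^i\mid a.$$

Let $\rho_i=\sqrt{k/2^i}$, which equals $\|R_i'\|$. On $[\rho_{i+1},\rho_i]$ put

$$Q(r)=Q_iR_i\Big(\frac\pi2\,\psi\Big(\frac{\rho_i-r}{\rho_i-\rho_{i+1}}\Big)\Big),$$

and extend $Q$ by constants. This is a twist of length $\sqrt k$. It satisfies $Q(0)e_k=\pm e_1$, and $Q(r)e_a\in{\rm span}(e_1,\dots,e_{a+1})$ for all $r$ and all $a<k$.

Let $U_j$ act as $Q$ in an orthonormal system $f_1,\dots,f_k$ and as the identity on its complement. Put $b_j=f_1$, so that $w_j=\pm f_k$. The system is chosen during the run, starting with an arbitrary $f_1$.

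At the $a$-th call of the stage, if it is not the closing one, choose $f_{a+1}$ orthogonal to $f_1,\dots,f_a$ and to all vectors charged to the stage so far. The later $f_i$ will also be orthogonal to these vectors. Hence $f_1,\dots,f_{a+1}$ determine the curves in Lemma 5(c).

On closing, choose the remaining $f_i$ in the same way. For $f_k$ a subspace of dimension at least $n/2$ is available. By Lemma 1(c) and $2(N+1)e^{-n/16}<1$, we can choose $f_k$ so that $|(v-\gamma_{j-1},f_k)|\le\frac12\|v-\gamma_{j-1}\|$ for all points $(u,v)$ called so far, in any stage. After the output, close the remaining stages likewise. Then (2.13) holds for every call, a contradiction.

*Case (ii).* Choose the stages independently, each acting on the first $\nu$ coordinates, with $b_j$ and $W_0,\dots,W_d$ as in Theorem 3. Divide $[1,\rho]$ into $d$ intervals of length $\sqrt\nu$. On the $i$-th interval from the right, let

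$$U_j=(\cos\vartheta\,I+\sin\vartheta\,\Omega_i)W_{i-1}=\cos\vartheta\,W_{i-1}+\sin\vartheta\,W_i,\tag{2.15}$$

where $\vartheta$ rises from 0 to $\pi/2$ according to $\psi$ as $r$ decreases. This is a twist with $U_j(0)=W_d$, and one query determines the whole curve $U_j(r)z$.

Consider the run with the answers prescribed above. Extend the method arbitrarily, within its budgets, to inconsistent answers. The calls charged to stage $j$ amount to at most $2K$ queries. By Theorem 3, they satisfy (2.13) for $i=j$, except with probability $e^{-c_0\nu}$.

For $i>j$, the vector $w_i$ is uniform on the unit sphere of $R^\nu$. It is independent of $\gamma_{i-1}$ and of the calls charged to earlier stages, so Lemma 1(c) applies. Altogether, (2.13) fails for some call with probability at most

$$Se^{-c_0\nu}+2S(N+1)e^{-\nu/8}<1/2.$$

Thus the method succeeds with probability less than $1/2$ on the random map, and hence on some fixed map. This is a contradiction. □

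**2.3 Main Theorem.** We now combine the two kinds of bounds.

**Theorem 5.** *There are positive absolute constants $c,C,h_0$ such that, for $h\ge h_0$, $m\ge1$ and $n\ge C\log h$, the problems satisfying A1–A3 have*

$$c\,\Phi\le N_{\rm det}\le C\,\Phi,\qquad\frac{c\,\Phi}{\log^3h}\le N_{\rm ran}\le C\,\Phi,\qquad\Phi=h+\min\Big\{\frac{h^2}m,\ h\sqrt n\Big\}.$$

*The upper bounds hold for all $h\ge1$ and $n\ge1$, and they need no Jacobian-vector products.*

*Proof.* The upper bounds are Theorem 2.

For the lower bounds, consider a successful method with $N$ calls. We may assume $N\le\Phi\le2h^2$. Given $\rho$, take $S=\lfloor h/(C_1\rho)\rfloor$. By Lemma 5(a), after a rescaling of $x$ the maps (2.12) satisfy A1–A3 with the prescribed $q$ and $\beta$. Let $c_2$ be a sufficiently small absolute constant.

*Deterministic methods.* If $c_2\mu^2\ge2$, let $k$ be the largest power of two not above $c_2\mu^2$. Then $6k\le n$ and $S\ge2h/\mu\ge2m$. Theorem 4(i) gives $N\ge Sk/4\ge ch\mu\ge c\Phi$.

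Otherwise $\mu\le C$, and the choice $k=2$ gives $N\ge S\ge c\Phi$. In both cases $2(N+1)<e^{n/16}$ follows from $n\ge C\log h$.

*Randomized methods.* Put $\lambda=\log h$ and $\nu_1=2\lceil C_2\lambda\rceil$. Here $C_2$ is so large that $6S(N+1)<e^{c_0\nu}$ whenever $\nu\ge\nu_1$.

If $c_2(\mu/\lambda)^2\ge\nu_1$, let $\nu$ be the largest even number not above $c_2(\mu/\lambda)^2$. Then $\nu<n$, $d\le C\lambda$ and $\rho\le C\sqrt{c_2}\,\mu$. So again $S\ge2h/\mu\ge2m$, and Theorem 4(ii) gives

$$N\ge\frac{SK}2\ge c\,\frac h\mu\cdot\frac{\mu^2}{\lambda^3}\ge\frac{c\,\Phi}{\lambda^3}.$$

Otherwise $\mu\le C\lambda^{3/2}$. We then take $\nu=\nu_1<n$, so that $\rho\le C\lambda$ and $N\ge S\ge ch/\lambda\ge c\Phi/\lambda^3$. □

The maps (2.12) are singular away from the path. The next example shows that the exponent 2 does not depend on this feature when the only Jacobian is the one at $x^0$.

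**Example 1.** Let $n=\nu$, let $U$ be the random curve (2.15) on $R^\nu$, and let $b$ be as in Theorem 3. Put $F(x)=U(\|x\|)x-b$ and take $\|x^0\|=\rho$. Then $F$ is a diffeomorphism, $J(x^0)=I$ and $x^*=W_d^Tb$. For $x\ne0$,

$$J=U\big(I+U^TU'xx^T/\|x\|\big).$$

The rank one term has square zero, because $U^TU'$ is skew-symmetric. Since $\|U'\|_2\le C/\sqrt\nu$ and $\|U''\|_2\le C/\nu$, we get $\|J^{-1}\|_2\le Cd$ and $\|J(y)-J(z)\|\le C\|y-z\|$ everywhere. So A2 and A3 hold on all of $R^n$, with $q=Cd$ and $h=Cd^3\sqrt\nu$.

Each value or product is determined by two queries. By Theorem 3, a randomized method that evaluates no Jacobian other than $J(x^0)$ needs at least $c\nu/d\ge ch^2/\log^7h$ calls on this family.

## 3. Applications and summary

Theorem 5 tells how often the preconditioner $A$ should be renewed. Keep its assumptions, and suppose that one Jacobian costs as much as $\varkappa$ other calls, where $1\le\varkappa\le\min\{n,h^2\}$. Algorithm 1 with a Jacobian at every step costs of order $h\varkappa$. Taking $m=\lceil h/\sqrt\varkappa\,\rceil$ instead, that is, one Jacobian in every $\Theta(\sqrt\varkappa)$ steps, lowers the cost to $O(h\sqrt\varkappa)$.

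No deterministic method does better. A method of cost $B$ makes at most $B$ calls and at most $B/\varkappa$ Jacobian calls, so Theorem 5 forces $B\ge ch\sqrt\varkappa$.

Higher accuracy needs no further Jacobian. Attach to the root of the last block one more node of level 1, based at $x^\Lambda$. Its matrix $\tilde J$ satisfies $\|\tilde J^{-1}J(y)-I\|\le3/7$ whenever $q\|y-x^*\|\le1/8$. Chord steps with $\tilde J$, computed with relative error $1/16$, therefore multiply the error by less than $0.6$. Each takes $O(\log L)$ runs of ${\rm Reduce}_1$. By Lemma 4, the accuracy $q\|x-x^*\|\le\varepsilon$ is reached with $O(\Phi+\log(2h)\log(1/\varepsilon))$ calls in all.

These are statements about evaluations in exact arithmetic. The linear algebra and storage of Algorithm 2 are not counted, and the constant in Theorem 1 is far too large for the method to be recommended as it stands. The proofs use the Frobenius norm in (1.3), and they use (1.3) for distant pairs of points as well as for close ones. The hypotheses are imposed on a tube of radius $1/q$, whereas [16] imposes them on a level set.

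Two questions remain open. One is the exact power of $\log h$ in $N_{\rm ran}$. The other is the complexity under A1–A3 when products with $J(x)^T$ are also allowed.
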